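# A Sharp Small-Gain Condition for Infinite-Horizon Strategically Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite-horizon linear-quadratic games are known to have a strategically robust equilibrium, unique in a prescribed ball of gains, when the penalties that couple the players are small enough. We replace this perturbative statement by an explicit condition. Suppose that the weights are positive definite and that each player's decoupled $\mathcal H_\infty$ problem is feasible with a margin. From these problems we compute a coupling index $\eta$. If $\eta<1$, a stationary linear equilibrium exists, and it is the only subgame-perfect equilibrium with nonnegative costs among polynomial policies, even time-varying ones with memory. It is the geometric limit of best-response iteration and of the finite-horizon equilibria, for explicit sets of initial gains and terminal weights. Two examples show that the result is sharp: no threshold larger than one guarantees existence, and an equilibrium with negative costs can appear arbitrarily close to our region of uniqueness.

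**Index Terms.** Dynamic games, Multi-agent control, Robust control, Riccati equations, Holomorphic fixed points.

## I. Introduction

A controller that shares a plant with other decision-makers relies on a model of how they act, and this model may be wrong. Velasevic, Lanzetti, and Mazumdar [1] address the problem by letting each player optimize against a fictitious adversary. The adversary takes over the inputs of the other players and pays both for its effort and for its distance from their policies. The resulting *strategically robust dynamic equilibria* connect Nash equilibria with $\mathcal H_\infty$ control.

For infinite-horizon linear-quadratic games, they prove the following [1, Thm. 9]. Fix a ball of gains whose interior contains the decoupled $\mathcal H_\infty$ gains. If the deviation penalties are sufficiently small, the ball contains exactly one stationary linear equilibrium, and best-response iteration converges to it. The proof rests on the implicit-function theorem and compactness, and it leaves three questions open. How small must the penalties be? Are there equilibria outside the ball, or nonstationary ones? Do the finite-horizon equilibria converge as the horizon grows?

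In this paper, we address all three with one inequality. Instead of estimating derivatives of the best response, we allow gains and value matrices to be complex. We show that the $\mathcal H_\infty$ dissipation inequality makes a complex matrix disc invariant under the coupled Riccati map. The Schwarz lemma then turns invariance into contraction.

*Contributions.* We assume positive definite weights and an $\mathcal H_\infty$ certificate for each player (Assumption 1). Such certificates exist under the hypothesis of [1, Thm. 9], and they define an explicit index $\eta$. Our contributions are fourfold.

1. *Existence.* If $\eta<1$, a stationary linear equilibrium exists. The open-loop system may be unstable, and the penalties may be arbitrary positive definite matrices rather than multiples of the identity.
2. *Uniqueness.* If $\eta<1$, there is no other subgame-perfect equilibrium in polynomial policies with nonnegative costs. No bound on the gains is imposed.
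3. *Computation.* If $\eta<1$, best-response iteration converges from every profile in an explicit region $\Omega$. The finite-horizon games with terminal weights below the certificates are well posed, and their equilibria have the same limit. All error bounds are explicit and dimension-free.
4. *Sharpness.* Existence can fail for $\eta$ arbitrarily close to one. Uniqueness can fail in any dilation of $\Omega$, even as $\eta\to0$.

*Related work.* The model and the closest result are those of [1], whose finite-horizon theory first appeared in [2]. The model builds on strategic robustness in static games [3] and on risk-averse equilibria in multi-agent learning [4].

For nominal Nash games, Papavassilopoulos, Medanic, and Cruz [5] derive existence conditions in continuous time from Brouwer's theorem. Salizzoni, Hall, and Kamgarpour [6] identify fixed points and cycles of the coupled Riccati recursion with stationary and periodic equilibria, and they observe numerically that the recursion need not converge. Huang et al. [7] prove geometric convergence under norm conditions that include $\|A\|<1$. These results do not cover the robust game, where each player evaluates their cost along a different trajectory.

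Our fixed-point tool is the theorem of Earle and Hamilton [8], [9], which Helton, Rashidi Far, and Speicher [10] applied to a quadratic matrix equation in free probability. Contraction of a single Riccati map in an invariant metric goes back to Bougerol [11]; see [12] for the risk-sensitive case. The new ingredient here is Lemma 5, which controls the Riccati map when the *opponents'* gains are complex.

*Notation.* We write $Z^\top$ for the transpose and $Z^*$ for the conjugate transpose, and we set $\|x\|_Q^2=x^*Qx$. Unweighted norms of vectors and matrices are Euclidean and spectral. The superscript $-i$ stacks the quantities of all players other than $i$.

## II. Dynamics, costs, and equilibria

There are $N\ge2$ players, and the state $x_t\in\mathbb R^n$ obeys $x_{t+1}=Ax_t+\sum_jB^ju_t^j$. A policy $\pi^i$ is a sequence of measurable maps from histories $h_t=(x_0,\dots,x_t)$ to inputs. Given real weights $Q^i,R^i,S^i,M^i\succ0$, the stage cost of player $i$ is
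$$
\ell^i(x,u,d,v)=\|x\|_{Q^i}^2+\|u\|_{R^i}^2-\|d\|_{S^i}^2-\|d-v\|_{M^i}^2 .
$$
Here $d$ is the input of the adversary, and $v$ is the input prescribed by the other players' policies. As in [1], the robust cost after history $h_t$ is
$$
J^i(\pi;h_t)=\sup_{d_t,d_{t+1},\dots}\ \limsup_{T\to\infty}\ \sum_{k=t}^{T-1}\ell^i\big(x_k,\pi_k^i(h_k),d_k,\pi_k^{-i}(h_k)\big),
$$
evaluated along the fictitious dynamics $x_{k+1}=Ax_k+B^i\pi_k^i(h_k)+B^{-i}d_k$. Since everything is deterministic, a supremum over sequences equals a supremum over causal adversarial policies.

**Definition 1 (equilibria).** A profile $\pi$ is a *subgame-perfect equilibrium* if, for every $i$, $t$, and $h_t\in(\mathbb R^n)^{t+1}$, no policy of player $i$ achieves a cost below $J^i(\pi;h_t)$ against $\pi^{-i}$. The profile

- has *nonnegative costs* if $J^i(\pi;h_t)\ge0$ for all $i$, $t$, and $h_t$;
- is *polynomial* if every $\pi_t^i$ is a polynomial function of $h_t$;
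- is *stationary linear* if $\pi_t^i(h_t)=K^ix_t$ for all $i$ and $t$.

Deviations are always unrestricted. For stationary linear profiles, this is the equilibrium notion of [1, Def. 5].

Set $\Gamma^i=\big((S^i)^{-1}+(M^i)^{-1}\big)^{-1}$ and $\Theta^i=(S^i+M^i)^{-1}M^i$. Completing the square as in [1] gives
$$
\ell^i(x,u,d,v)=\|x\|_{Q^i}^2-\|v\|_{\Gamma^i}^2+\|u\|_{R^i}^2-\|d-\Theta^iv\|_{S^i+M^i}^2. \tag{1}
$$
This identity singles out the set of real gain profiles
$$
\Omega=\big\{K:\ (K^{-i})^\top\Gamma^iK^{-i}\prec Q^i\ \text{ for all } i\big\}.
$$
We write $\overline\Omega$ for the same set with $\preceq$. Profiles in $\overline\Omega$ have nonnegative costs, because the adversary can play $d=\Theta^iv$. In the *isotropic case* $S^i=s^iI$, $M^i=m^iI$ treated in [1, Thm. 9], we have $\Gamma^i=\mu^iI$ with $\mu^i=s^im^i/(s^i+m^i)$.

**Example 1 (motivating).** Let $x_{t+1}=ax_t+u_t^1+u_t^2$ with $a\ge3$, and take $Q^i=R^i=1$, $S^i=a^2+2$, and $M^i=m$. Either player can stabilize the system alone. We will see that the game nevertheless has no stationary linear equilibrium once $m$ is large enough, and we will locate the transition accurately for large $a$.

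## III. The infinite horizon: existence, uniqueness, and computation

### A. Certificates and the coupling index

**Assumption 1 ($\mathcal H_\infty$ certificates).** For each player $i$, there are real matrices $X^i\succ0$, $0\prec E^i\preceq Q^i$, and $\widehat K^i$ such that, for all $x$ and $d$,
$$
\|x\|_{Q^i+E^i}^2+\|\widehat K^ix\|_{R^i}^2+\|(A+B^i\widehat K^i)x+B^{-i}d\|_{X^i}^2\le\|x\|_{X^i}^2+\|d\|_{S^i}^2. \tag{2}
$$

This is the dissipation inequality of state-feedback $\mathcal H_\infty$ control [13], with a margin $E^i$ added to the state weight. It involves neither $M^i$ nor the other players' costs. For instance, one may take $E^i=\varepsilon Q^i$ with $\varepsilon\in(0,1]$ and solve one standard $\mathcal H_\infty$ Riccati equation per player, if it is feasible.

Inequality (2) implies $X^i\succeq Q^i+E^i$ and $(B^{-i})^\top X^iB^{-i}\preceq S^i$. By telescoping, it also shows that the gain $\widehat K^i$ guarantees a cost of at most $\|x_t\|_{X^i}^2$ against any opponents.

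Choose numbers $c^{ij}>0$ with $\Gamma^i\preceq\operatorname{diag}(c^{ij}R^j)_{j\ne i}$. In the isotropic case, we take $c^{ij}=\mu^i/\lambda_{\min}(R^j)$. The *coupling index* and the *margin* are
$$
\eta=\max_i\lambda_{\max}\Big((E^i)^{-1}\sum_{j\ne i}c^{ij}X^j\Big),\qquad
\delta=\min_i\lambda_{\min}\big((X^i)^{-1}E^i\big)\in(0,\tfrac12].
$$
We measure profiles of gains and of value matrices in the norms
$$
|K|_X=\max_i\|(R^i)^{1/2}K^i(X^i)^{-1/2}\|,\qquad |P|_X=\max_i\|(X^i)^{-1/2}P^i(X^i)^{-1/2}\|.
$$
By the definition of $\eta$, every real or complex profile $K$ satisfies
$$
(K^{-i})^*\Gamma^iK^{-i}\preceq\eta\,|K|_X^2\,E^i. \tag{3}
$$

### B. The main result

We write $\mathrm{BR}^i(K^{-i})$ for a stationary gain that is optimal against $K^{-i}$ from every initial state, among all policies. The map $\mathrm{BR}$ updates all players simultaneously.

**Theorem 1 (existence, uniqueness, and computation).** *Let Assumption 1 hold, suppose that $\eta<1$, and set $\beta=1-(1-\eta)\delta$.*

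*(a) Existence. There is a stationary linear equilibrium $K_\star$ with $|K_\star|_X\le1$. Its costs are $\|x_0\|_{P_\star^i}^2$ with $0\prec P_\star^i\prec X^i$. Each worst case is attained by a stationary gain $L_\star^i$ for which $A+B^iK_\star^i+B^{-i}L_\star^i$ is Schur.*

*(b) Uniqueness. The profile $K_\star$ is the only polynomial subgame-perfect equilibrium with nonnegative costs. In particular, it is the only stationary linear equilibrium in $\overline\Omega$.*

*(c) Best responses. For every $K\in\Omega$, the best response $\mathrm{BR}(K)$ exists, is unique, and lies in $\Omega$. For all $k\ge1$,*
$$
|\mathrm{BR}^{(k)}(K)-K_\star|_X\le\frac{2\,\eta^{(k-1)/2}}{1-\sqrt\eta}.
$$

*(d) Finite horizons. For every horizon $T$ and all terminal weights $0\preceq Q_T^i\preceq X^i$, the finite-horizon game has a unique subgame-perfect equilibrium. It is linear, and its gains and value matrices satisfy, for $0\le t<T$,*
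$$
|K_t-K_\star|_X\le\frac{2\beta^{T-t-1}}{1-\beta},\qquad |P_t-P_\star|_X\le\frac{\beta^{T-t}}{1-\beta}.
$$

Part (b) covers linear and affine policies with time-varying coefficients and with memory. It therefore also excludes periodic linear equilibria with nonnegative costs. Part (d) needs no stagewise invertibility hypothesis. We make no uniqueness claim for non-polynomial policies over the infinite horizon. As in [1], the stability statement concerns the fictitious closed loops.

We next specialize to the setting of [1, Thm. 9]. Its hypothesis [1, Assumption 3] is that each decoupled problem ($m^i=0$) has a Riccati solution $P_\infty^i\succ0$ with $s^iI-(B^{-i})^\top P_\infty^iB^{-i}\succ0$ and a Schur saddle closed loop $F_\infty^i$.

**Corollary 2 (explicit robustness levels).** *In the isotropic case, this hypothesis implies Assumption 1, with certificates independent of $m^1,\dots,m^N$. For any such certificates, Theorem 1 applies whenever*
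$$
\frac{s^im^i}{s^i+m^i}\sum_{j\ne i}\frac{X^j}{\lambda_{\min}(R^j)}\prec E^i\qquad\text{for all } i. \tag{4}
$$
*Moreover, $\Omega$ contains every $K$ with $\max_j\|K^j\|^2\le\min_i\lambda_{\min}(Q^i)/((N-1)m^i)$.*

Thus (4) quantifies "sufficiently small," and the ball of uniqueness and convergence has radius of order at least $(\max_im^i)^{-1/2}$. For fixed data and $m^i\to0$, the asymptotic rate $O(\max_im^i)$ of [1] is faster than our uniform rate $\sqrt\eta$. That rate then extends to every starting point in $\Omega$, because after one step the iterates lie in the fixed ball $|K|_X\le1$.

### C. Sharpness

Neither the threshold nor the region in Theorem 1 can be enlarged by any constant factor.

**Theorem 3 (sharpness).**

*(a) The game of Example 1 satisfies Assumption 1 with $\eta=\mu(a^2+2)$, where $\mu=\mu^1=\mu^2$. If $\mu(a-2)^2\ge1$, it has no stationary linear equilibrium. Hence, for every $\eta_0>1$, some game with $\eta\le\eta_0$ has no stationary linear equilibrium.*

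*(b) For every $\vartheta>1$, there is a two-player isotropic game satisfying Assumption 1, with $M^i=mI$ and all other data independent of $m$, that has the following property. For every $m\in(0,1]$, there is a stationary linear equilibrium $K$ with*
$$
(K^{-i})^\top\Gamma^iK^{-i}\preceq\vartheta\,Q^i,\qquad i=1,2,
$$
*whose costs are finite, but negative from some initial states. The matrix $A+B^1K^1+B^2K^2$ is nilpotent.*

In part (b), $\eta\to0$ as $m\to0$, so for small $m$ this equilibrium coexists with $K_\star$. Unconditional uniqueness is therefore false, however robust the players are, and even among equilibria that stabilize the physical system. Part (a) concerns the best constant valid for all games. An individual game may well have an equilibrium when $\eta\ge1$.

**Example 2 (motivating, continued).** Take $a=100$. All conclusions of Theorem 1 hold for $\mu<1/10002$, while no stationary linear equilibrium exists for $\mu\ge1/9604$. The two thresholds differ by about 4%.

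## IV. Conclusion

Given one $\mathcal H_\infty$ certificate per player, the inequality $\eta<1$ guarantees that a stationary linear strategically robust equilibrium exists and that two natural algorithms converge to it. It also guarantees uniqueness among polynomial subgame-perfect equilibria with nonnegative costs. The constant one is optimal, and the sign condition on the costs cannot be dropped. Our analysis does not cover games whose decoupled $\mathcal H_\infty$ problems are infeasible or have no margin.

## V. Proofs

Section V-A records the fixed-point principle, and Section V-B analyzes a single player. Sections V-C and V-D prove the results of Section III.

### A. A general contraction principle

The next lemma is a quantitative form of the Earle–Hamilton theorem [8], [9] for balls. We include the proof to obtain the constants. Primes denote derivatives and $h^k$ denotes iterates.

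**Lemma 4 (holomorphic contraction).** *Let $\mathbb B$ be the open unit ball of a finite-dimensional complex normed space, and let $0<r<1$. Let $h:\mathbb B\to\mathbb B$ be holomorphic with $\|h(z)\|\le r$ for all $z$. Then $h$ has a unique fixed point $z_\star$, and $h'(z_\star)$ has spectral radius at most $r$. If $\psi$ maps $\mathbb B$ holomorphically into the closed unit ball of another such space, then*
$$
\|\psi(h^k(z))-\psi(z_\star)\|\le\frac{2r^{k+1}}{1-r}\qquad\text{for }\|z\|\le r,\ k\ge0. \tag{5}
$$

*Proof.* Let $\alpha(z,v)$ be the supremum of $|\chi'(z)v|$ over holomorphic $\chi:\mathbb B\to\mathbb C$ with $|\chi|\le1$. Composing $\psi$ with linear functionals and using Cauchy's estimate gives
$$
\|\psi'(z)v\|\le\alpha(z,v)\le\frac{\|v\|}{1-\|z\|}.
$$
By composition, $\alpha(\phi(z),\phi'(z)v)\le\alpha(z,v)$ for every holomorphic $\phi:\mathbb B\to\mathbb B$.

If $|\omega|=1$, the function $\chi(\omega\,\cdot)$ is admissible, so $|\chi'(\omega z)v|\le\alpha(z,v)$. The maximum principle in $\omega$ then yields $\alpha(\omega z,v)\le\alpha(z,v)$ for $|\omega|\le1$. For $r<\omega<1$ and $\phi=h/\omega$, we obtain
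$$
\alpha(h(z),h'(z)v)=\omega\,\alpha(\omega\phi(z),\phi'(z)v)\le\omega\,\alpha(z,v).
$$
Letting $\omega\downarrow r$ and iterating gives $\|(\psi\circ h^k)'(z)\|\le r^k/(1-\|z\|)$. Hence $\psi\circ h^k$ is Lipschitz on $\{\|z\|\le r\}$ with constant $r^k/(1-r)$.

Taking $\psi$ to be the identity shows that an iterate of $h$ is a contraction of this closed ball, which contains the range of $h$. So $h$ has a unique fixed point, and (5) follows. The bound $\|h'(z_\star)^k\|\le r^k/(1-r)$ gives the spectral radius. ∎

### B. Proofs for a single player

Fix a player, drop the index $i$, and write $D=B^{-i}$. Let $\mathcal D$ be the set of complex symmetric matrices $P=P^\top$ with $\|Z(P)\|\le1$, where
$$
Z(P)=2X^{-1/2}PX^{-1/2}-I.
$$
The real elements of $\mathcal D$ are the matrices $0\preceq P\preceq X$. With $g(x,\lambda)=\operatorname{Re}x^*\lambda-\|\lambda\|_{X^{-1}}^2$, expanding the square gives
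$$
\|Z(P)X^{1/2}x\|^2=\|x\|_X^2-4g(x,Px). \tag{6}
$$
Thus a symmetric $P$ lies in $\mathcal D$ if and only if $g(x,Px)\ge0$ for all $x\in\mathbb C^n$.

Given $P\in\mathcal D$ and a complex opponents' gain $V$, write $y=Ax+Bu+Dd$. Consider the stage objective, with no complex conjugation,
$$
f(x,u,d)=x^\top Qx+u^\top Ru-d^\top Sd-(d-Vx)^\top M(d-Vx)+y^\top Py.
$$
It is stationary in $(u,d)$ when
$$
Ru+B^\top Py=0,\qquad Sd+M(d-Vx)=D^\top Py. \tag{7}
$$

**Lemma 5 (invariance of the disc).** *For $P\in\mathcal D$, system (7) has a unique solution $u=\mathsf K(P,V)x$, $d=\mathsf L(P,V)x$. The value of $f$ there is $x^\top\mathsf{Ric}(P,V)x$ with $\mathsf{Ric}(P,V)$ symmetric. These three maps are rational in $(P,V)$ with no poles for $P\in\mathcal D$, and $\mathsf K$ is affine in $V$. If $V^*\Gamma V\preceq\tau E$ with $0\le\tau\le1$, then*
$$
\|Z(\mathsf{Ric}(P,V))\|\le1-(1-\tau)\delta,\qquad \mathsf K(P,V)^*R\,\mathsf K(P,V)\preceq X. \tag{8}
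$$

*Proof.* For a solution of (7), set $\xi=Py$ and $p=D^\top\xi$. Since $P\in\mathcal D$ and $D^\top XD\preceq S$,
$$
\operatorname{Re}y^*\xi\ge\|\xi\|_{X^{-1}}^2\ge\|p\|_{S^{-1}}^2. \tag{9}
$$

*Step 1: solvability.* If $x=0$, then (7) gives $\operatorname{Re}y^*\xi=-\|u\|_R^2+\|p\|_{(S+M)^{-1}}^2$. Together with (9) and $M\succ0$, this forces $u=0$ and $p=0$, hence $d=0$. So the coefficient matrix of $(u,d)$ in (7) is invertible. It does not depend on $V$, which gives the claims of rationality and affinity.

The matrix $\mathsf{Ric}(P,V)$ is a Schur complement of the symmetric matrix of $f$. By stationarity, $\lambda:=\mathsf{Ric}(P,V)x$ equals half the gradient of $f$ in $x$:
$$
\lambda=Qx+A^\top\xi+\zeta,\qquad\text{where } w=M(d-Vx),\quad \zeta=V^\top w.
$$
Substituting $Ax=y-Bu-Dd$ and $B^\top\xi=-Ru$ yields
$$
x^*\lambda=\|x\|_Q^2+\|u\|_R^2+y^*\xi-d^*p+x^*\zeta. \tag{10}
$$

*Step 2: the dual of the certificate.* By (2), the real linear map $(x,d)\mapsto(x,\widehat Kx,(A+B\widehat K)x+Dd)$ has norm at most one from the weight $\operatorname{diag}(X,S)$ to the weight $\operatorname{diag}(Q+E,R,X)$. Its transpose therefore has norm at most one for the inverse weights, also on complex vectors. We apply the transpose to $(Qx+\zeta,-B^\top\xi,\xi)$. The terms in $\widehat K$ cancel, and we get
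$$
\|\lambda\|_{X^{-1}}^2+\|p\|_{S^{-1}}^2\le\|Qx+\zeta\|_{(Q+E)^{-1}}^2+\|u\|_R^2+\|\xi\|_{X^{-1}}^2. \tag{11}
$$
The first term on the right is the maximum over $b\in\mathbb C^n$ of
$$
\big[2\operatorname{Re}b^*(Q-E)x-\|b\|_{Q-E}^2\big]+\big[2\operatorname{Re}b^*(Ex+\zeta)-2\|b\|_E^2\big].
$$
Since $Q-E\succeq0$, we may maximize the brackets separately to obtain
$$
\|Qx+\zeta\|_{(Q+E)^{-1}}^2\le\|x\|_Q^2-\tfrac12\|x\|_E^2+\operatorname{Re}x^*\zeta+\tfrac12\|\zeta\|_{E^{-1}}^2. \tag{12}
$$
Combining (10)–(12) gives
$$
g(x,\lambda)\ge g(y,\xi)+\Xi,\qquad \Xi:=\tfrac12\|x\|_E^2-\tfrac12\|\zeta\|_{E^{-1}}^2+\|p\|_{S^{-1}}^2-\operatorname{Re}d^*p. \tag{13}
$$

*Step 3: the sign of $\Xi$.* Let $e=S^{-1}p$. By (7), $p=Sd+w$, so $e-d=S^{-1}w$ and $Vx=e-\Gamma^{-1}w$. Therefore
$$
\|p\|_{S^{-1}}^2-\operatorname{Re}d^*p=\operatorname{Re}w^*e=\tfrac12\big(\|e\|_\Gamma^2+\|w\|_{\Gamma^{-1}}^2-\|Vx\|_\Gamma^2\big),
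$$
and so
$$
2\Xi=\big(\|x\|_E^2-\|Vx\|_\Gamma^2\big)+\big(\|w\|_{\Gamma^{-1}}^2-\|V^\top w\|_{E^{-1}}^2\big)+\|e\|_\Gamma^2.
$$
By hypothesis, $\Gamma^{1/2}VE^{-1/2}$ has norm at most $\sqrt\tau$, and so does its transpose. Hence $2\Xi\ge(1-\tau)\|x\|_E^2\ge(1-\tau)\delta\|x\|_X^2$. Since $g(y,\xi)\ge0$, relations (6) and (13) give
$$
\|Z(\mathsf{Ric}(P,V))\|^2\le1-2(1-\tau)\delta.
$$
This implies the first bound in (8).

*Step 4: the gain.* In (10), use (9), the bound $Q\succeq E$, and $\operatorname{Re}x^*\zeta\ge-\frac12\|x\|_E^2-\frac12\|\zeta\|_{E^{-1}}^2$. This gives
$$
\operatorname{Re}x^*\lambda\ge\|u\|_R^2+\Xi\ge\|u\|_R^2.
$$
The first bound in (8) gives $\operatorname{Re}x^*\lambda\le\|x\|_X^2$, which proves the second. ∎

We now return to real data and identify best responses.

**Lemma 6 (best response to time-varying gains).** *Suppose the opponents play $V_tx_t$, with $V_t$ real and $V_t^\top\Gamma V_t\preceq Q$ for all $t$. Define $P_{T,T}=0$ and $P_{t,T}=\mathsf{Ric}(P_{t+1,T},V_t)$. Then $P_t=\lim_{T\to\infty}P_{t,T}$ exists, and with $K_t=\mathsf K(P_{t+1},V_t)$,*
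$$
P_t=\mathsf{Ric}(P_{t+1},V_t),\qquad K_t^\top RK_t\preceq P_t\preceq X.
$$
*After any history $h_t$, the gains $(K_k)_{k\ge t}$ achieve the cost $\|x_t\|_{P_t}^2$. Every policy whose first action is $u$ costs at least $\|x_t\|_{P_t}^2+\|u-K_tx_t\|_R^2$.*

*Proof.* Let $0\preceq P\preceq X$ and $V^\top\Gamma V\preceq Q$, and omit the arguments $(P,V)$. The Hessians of $f$ in $u$ and in $d$ are $2(R+B^\top PB)\succeq2R$ and $-2(S+M-D^\top PD)\preceq-2M$. Hence, for all real $x,u,d$,
$$
f(x,\mathsf Kx,d)\le x^\top\mathsf{Ric}\,x\le f(x,u,\mathsf Lx)-\|u-\mathsf Kx\|_R^2. \tag{14}
$$
Taking $d=\Theta Vx$ and using (1) gives $\mathsf K^\top R\mathsf K\preceq\mathsf{Ric}$. Taking $u=\widehat Kx$ and using (2) gives $\mathsf{Ric}\preceq X$. As the min–max value of $f$, the matrix $\mathsf{Ric}$ is nondecreasing in $P$. So $P_{t,T}$ is nondecreasing in $T$ and lies between $0$ and $X$. Passing to the limit proves the first claims.

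Under the gains $K_k$, the left inequality in (14) bounds the stage cost at time $k$ by $\|x_k\|_{P_k}^2-\|x_{k+1}\|_{P_{k+1}}^2$, whatever the adversary does. Every partial sum is thus at most $\|x_t\|_{P_t}^2$.

Conversely, fix a policy with first action $u$, and fix $T>t$. Let the adversary play $\mathsf L(P_{k+1,T},V_k)x_k$ for $t\le k<T$, and $\Theta V_kx_k$ afterwards. By (1), the stage costs from time $T$ on are nonnegative. By (14), the earlier ones sum to at least
$$
\|x_t\|_{P_{t,T}}^2+\|u-\mathsf K(P_{t+1,T},V_t)x_t\|_R^2.
$$
Letting $T\to\infty$ completes the proof. ∎

### C. Proofs of existence, uniqueness, and convergence

*Proof of Theorem 1.* We restore the player indices and let $\mathcal D=\prod_i\mathcal D^i$. In the coordinates $Z^i(P^i)$, this is the closed unit ball of a complex normed space.

*Step 1: the coupled Riccati map.* Fix $P\in\mathcal D$. The map $K\mapsto(\mathsf K^i(P^i,K^{-i}))_i$ is affine, say $K\mapsto K_0+\Lambda K$. By (3) and Lemma 5, it sends the ball $|K|_X\le\eta^{-1/2}$ into the ball $|K|_X\le1$. Comparing the images of $K$ and $-K$ shows that $\Lambda$ has operator norm at most $\sqrt\eta<1$.

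The map therefore has exactly one fixed point, $\mathcal K(P)=(I-\Lambda)^{-1}K_0$. Since the map preserves the unit ball, $|\mathcal K(P)|_X\le1$. Define
$$
\mathcal R^i(P)=\mathsf{Ric}^i\big(P^i,\mathcal K^{-i}(P)\big).
$$
Both $\mathcal K$ and $\mathcal R$ are holomorphic in the interior of $\mathcal D$, and they are real at real points. Lemma 5 with $\tau=\eta$ gives $\|Z^i(\mathcal R^i(P))\|\le\beta$ on all of $\mathcal D$.

By Lemma 4, $\mathcal R$ has a unique fixed point $P_\star$. Set $K_\star=\mathcal K(P_\star)$. Applying (5) after one step of $\mathcal R$, first with the identity and then with $\psi=\mathcal K$, gives
$$
|\mathcal R^k(P)-P_\star|_X\le\frac{\beta^k}{1-\beta},\qquad |\mathcal K(\mathcal R^k(P))-K_\star|_X\le\frac{2\beta^k}{1-\beta} \tag{15}
$$
for all $P\in\mathcal D$ and $k\ge1$. Both bounds are trivial for $k=0$. As the limit of $\mathcal R^k(0)$, the point $P_\star$ is real. It is interior to $\mathcal D$, so $0\prec P_\star^i\prec X^i$.

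*Step 2: part (d).* System (7), taken for all players with $V=K^{-i}$, is the joint stage system of [1, Thm. 6], and $P_t=\mathcal R(P_{t+1})$ is the recursion of that theorem. The theorem states that the resulting gains form the unique subgame-perfect equilibrium if, at every stage, the joint system is uniquely solvable and
$$
R^i+(B^i)^\top P_{t+1}^iB^i\succ0,\qquad S^i+M^i-(B^{-i})^\top P_{t+1}^iB^{-i}\succ0.
$$
By Step 1, the recursion stays in the real part of $\mathcal D$, where all of these conditions hold. The bounds follow from (15), since $K_t=\mathcal K(P_{t+1})$.

*Step 3: parts (a) and (c).* Let $K$ be complex with $|K|_X<\eta^{-1/2}$. Apply Lemma 5 with $\tau=\eta|K|_X^2<1$, and then Lemma 4. The map $\mathsf{Ric}^i(\cdot,K^{-i})$ has a unique fixed point $P^i(K)\in\mathcal D^i$, and its iterates from $0$ converge to this point locally uniformly in $K$. The iterates are holomorphic in $K$, hence so is $P^i(K)$. Therefore
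$$
\Phi^i(K)=\mathsf K^i\big(P^i(K),K^{-i}\big)
$$
is holomorphic, and $|\Phi(K)|_X\le1$.

For real $K$ in this ball, Lemma 6 with $V_t\equiv K^{-i}$ shows that $\Phi(K)=\mathrm{BR}(K)$, with value matrices $P^i(K)$. Uniqueness of the fixed point gives $P^i(K_\star)=P_\star^i$, so $\Phi(K_\star)=K_\star$. Thus $K_\star$ is an equilibrium with value matrices $P_\star^i$.

Let $L_\star^i=\mathsf L^i(P_\star^i,K_\star^{-i})$ and $F=A+B^iK_\star^i+B^{-i}L_\star^i$. By stationarity, the derivative of $\mathsf{Ric}^i(\cdot,K_\star^{-i})$ at $P_\star^i$ is $\Delta\mapsto F^\top\Delta F$. By Lemma 4, its spectral radius is at most $\beta$. If $F^\top b=\omega b$ with $b\neq0$, then $bb^\top$ is an eigenvector of this derivative with eigenvalue $\omega^2$. Hence $F$ is Schur. Under $(K_\star^i,L_\star^i)$, the stage costs telescope to $\|x_0\|_{P_\star^i}^2-\|x_T\|_{P_\star^i}^2$, so $L_\star^i$ attains the supremum. This proves (a).

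For $K\in\Omega$, Lemma 6 shows that $\mathrm{BR}(K)$ exists, is unique, and satisfies $|\mathrm{BR}(K)|_X\le1$. By (3), it lies in $\Omega$. Now apply Lemma 4 to $h(z)=\sqrt\eta\,\Phi(z/\sqrt\eta)$, with $r=\sqrt\eta$ and starting point $\sqrt\eta\,\mathrm{BR}(K)$. After $k-1$ iterations, (5) gives the bound in (c).

*Step 4: part (b).* Let $\pi$ be a polynomial subgame-perfect equilibrium with nonnegative costs. Fix a history $h_t$ ending at $x\ne0$, and write $u^j=\pi_t^j(h_t)$.

Player $i$ can deviate to $\widehat K^i$, so $J^i(\pi;h_t)\le\|x\|_{X^i}^2$. The adversary can start with $d=\Theta^iu^{-i}$, after which the continuation cost is nonnegative. By (1),
$$
\|x\|_{Q^i}^2+\|u^i\|_{R^i}^2-\|u^{-i}\|_{\Gamma^i}^2\le\|x\|_{X^i}^2.
$$
Let $\kappa=\max_j\|u^j\|_{R^j}^2/\|x\|_{X^j}^2$, and let $i$ attain the maximum. By the definition of $\eta$, we have $\|u^{-i}\|_{\Gamma^i}^2\le\kappa\eta\|x\|_{Q^i}^2$. Hence
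$$
\kappa\big(\|x\|_{X^i}^2-\eta\|x\|_{Q^i}^2\big)\le\|x\|_{X^i}^2-\|x\|_{Q^i}^2,
$$
and so $\kappa\le1$. By continuity, $\|\pi_t^j(h_t)\|_{R^j}\le\|x_t\|_{X^j}$ for all histories.

For fixed $x_t$, the policy is a bounded polynomial in the earlier states, so it does not depend on them. A polynomial in $x_t$ that is bounded by a multiple of $\|x_t\|$ is linear. Thus $\pi_t^j(h_t)=K_t^jx_t$ with $|K_t|_X\le1$.

By (3), Lemma 6 applies to each player with $V_t=K_t^{-i}$. Since $\pi^i$ is optimal after every history, the lemma gives real $P_t\in\mathcal D$ with
$$
K_t^i=\mathsf K^i(P_{t+1}^i,K_t^{-i}),\qquad P_t^i=\mathsf{Ric}^i(P_{t+1}^i,K_t^{-i}).
$$
By Step 1, $K_t=\mathcal K(P_{t+1})$, and $P_t=\mathcal R^k(P_{t+k})$ for every $k$. Letting $k\to\infty$ in (15) yields $P_t=P_\star$ and $K_t=K_\star$ for all $t$. The last claim in (b) follows because profiles in $\overline\Omega$ have nonnegative costs. ∎

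*Proof of Corollary 2.* Fix a player, and let $\mathsf{Ric}_0(P)$ be the saddle value matrix of $f$ when $M=0$. This map is smooth near $P_\infty$, fixes $P_\infty$, and has derivative $\Delta\mapsto F_\infty^\top\Delta F_\infty$ there. Let $Y\succ0$ solve $Y-F_\infty^\top YF_\infty=I$, and set $X=P_\infty+\varepsilon Y$. Then
$$
\mathsf{Ric}_0(X)=X-\varepsilon I+O(\varepsilon^2).
$$
For small $\varepsilon>0$, we have $S-D^\top XD\succ0$ and $\mathsf{Ric}_0(X)+E\preceq X$, with $E=\frac\varepsilon2I\preceq Q$. The saddle gain at $X$ then satisfies (2).

Condition (4) is exactly $\eta<1$. The last claim follows from $\mu^i<m^i$ and $\|K^{-i}\|^2\le(N-1)\max_j\|K^j\|^2$. ∎

### D. Proofs of sharpness

*Proof of Theorem 3(a).* Write $s=a^2+2$, $W=s+m$, and $\theta=m/W$, so that $\mu=s\theta$. Inequality (2) holds with $\widehat K=-a$, $E=1$, and $X=s$, which gives $\eta=\mu(a^2+2)$. We will use that $\mu k^2\le3$ implies $|\theta k|<1$, because $\theta^2k^2=\theta\mu k^2/s$.

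Suppose that $\mu(a-2)^2\ge1$ and that $(k_1,k_2)$ is an equilibrium. The cost of player $i$ is at most $sx_0^2$. It exceeds $-\infty$, because the adversary can steer the state to zero in one step. By homogeneity, it equals $p_ix_0^2$ with $p_i$ finite.

*Case 1: $\mu k_j^2>1$ for some $j$.* Let $i$ be the other player. By (1), the policy $u\equiv0$ has negative cost from $x_0=1$, so $b:=-p_i>0$. Now let player $i$ play $u$ once and then return to $k_i$. Maximizing over the adversary's first move gives
$$
-b\le1-\mu k_j^2+u^2-\frac{Wb}{W+b}\,(a+\theta k_j+u)^2\qquad\text{for all } u.
$$
Letting $u\to\infty$ forces $Wb/(W+b)\le1$, so $b<2<W$. Taking $u=0$ gives $\mu k_j^2\le1+b<3$, hence $|\theta k_j|<1$. It also gives
$$
b\ge\frac{Wb}{W+b}(a-1)^2>2b,
$$
which is a contradiction.

*Case 2: $\mu k_j^2\le1$ for both $j$.* Take $i=1$ if $k_1\ne0$, and $i=2$ otherwise. With $j$ the other player, $1-\mu k_j^2+k_i^2>0$. Against $d_t=\theta k_jx_t$, the cost from $x_0=1$ is this positive number times $\sum_t(a+\theta k_j+k_i)^{2t}$. Finiteness requires $|a+\theta k_j+k_i|<1$. Hence $|k_i|>a-2$ and $\mu k_i^2>1$, again a contradiction.

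Finally, as $m$ varies, $\mu$ takes every value in $(0,s)$. Choosing $\mu=(a-2)^{-2}$ gives $\eta=(a^2+2)/(a-2)^2$, which tends to one as $a\to\infty$. ∎

*Proof of Theorem 3(b).* Each player has two inputs and a block of three states. From the viewpoint of either player, let $(x,y,z)$ be their own block and $(u_1,u_2)$ their inputs. Let $(\bar x,\bar y,\bar z)$ be the other block, and let $(d_1,d_2)$ enter through the other player's channel. The dynamics are
$$
\begin{aligned}
x^+&=u_1,& y^+&=u_2-2\bar x,& z^+&=u_2-\bar x,\\
\bar x^+&=d_1,& \bar y^+&=d_2-2x,& \bar z^+&=d_2-x.
\end{aligned}
$$
For $q\ge1$, take $Q^i=Q=\operatorname{diag}(1,1,q,1,1,q)$, $R^i=I$, and $S^i=sI$ with $s=36+8q$.

*Step 1: the certificate.* Let $X=2Q+4A^\top QA$. Since $A^2=0$, we have $X=2Q+2A^\top XA$. Moreover,
$$
2(B^{-i})^\top XB^{-i}=\operatorname{diag}(36+8q,\,4+4q)\preceq sI.
$$
The inequality $\|b+b'\|_X^2\le2\|b\|_X^2+2\|b'\|_X^2$ now gives (2), with $\widehat K=0$ and $E=Q$.

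*Step 2: the candidate.* For $0<m\le1$, set
$$
\nu=\frac{6s-2}{s-3}\in(6,7),\qquad k^2=\frac{(q+\nu-m)(s-3+m)}{(s-3)m},\quad k>0.
$$
Let each player use $(u_1,u_2)=(kz,\bar x)$, so that the opponent's prescribed input is $v=(k\bar z,x)$. The physical state then vanishes after three steps.

We have $\mu<1$ and $\mu k^2\le(q+7)s/(s-3)$. For large $q$, the latter bound is at most $\vartheta q$. Then $\|v\|_\Gamma^2=\mu(k^2\bar z^2+x^2)$ satisfies the claimed inequality.

Define
$$
\varphi=-x^2+y^2+qz^2+3\bar x^2+\bar y^2-(\nu-m)\bar z^2,
$$
and set
$$
l_1=\frac{mk}{s-3+m},\qquad l_2=\frac4{s+1},\qquad e_1=d_1-l_1\bar z,\qquad e_2=d_2-l_2x.
$$
The terms in $u_1$ cancel in $\ell+\varphi^+-\varphi$. The remaining terms form three groups:
$$
\begin{aligned}
u_2^2+(u_2-2\bar x)^2+q(u_2-\bar x)^2-2\bar x^2&=(2+q)(z^+)^2,\\
(q+\nu-m)\bar z^2-(s-3)d_1^2-m(d_1-k\bar z)^2&=-(s-3+m)e_1^2,\\
2x^2-sd_2^2+(d_2-2x)^2-\nu(d_2-x)^2&=-(s-1+\nu)e_2^2.
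\end{aligned}
$$
Consequently, for arbitrary inputs,
$$
\sum_{t<T}\ell_t=\varphi_0-\varphi_T+\sum_{t<T}\Big[(2+q)z_{t+1}^2-(s-3+m)e_{1,t}^2-(s-1+\nu)e_{2,t}^2\Big]. \tag{16}
$$

*Step 3: the candidate costs at most $\varphi_0$.* Under the candidate policy, $z_t=0$ for $t\ge1$ and $x_t=0$ for $t\ge2$, whatever the adversary does. For $T\ge3$, this gives $\bar z_T=e_{2,T-1}$ and $-\varphi_T\le\nu e_{2,T-1}^2$. So (16) is at most $\varphi_0$.

*Step 4: every policy costs at least $\varphi_0$.* Let the adversary play $e_1=e_2=0$. For $T\ge3$,
$$
\bar z_T=(l_2-1)x_{T-1},\qquad \bar y_T=(l_2-2)x_{T-1},\qquad |\bar x_T|\le l_1|x_{T-2}|,\qquad |\bar x_{T-1}|\le l_1|x_{T-3}|.
$$
Since $\nu-m>5$ and $l_2\le4/45$, we have $(\nu-m)\bar z_T^2\ge\bar y_T^2$. Also, $y_T=z_T-\bar x_{T-1}$ gives $y_T^2\le2z_T^2+2\bar x_{T-1}^2$, and $l_1^2\le(q+7)/(s-3)^2<1/10$. Hence (16) yields
$$
\sum_{t<T}\ell_t-\varphi_0\ge x_T^2-3\bar x_T^2-2\bar x_{T-1}^2\ge x_T^2-\tfrac12\max\{x_{T-2}^2,x_{T-3}^2\}.
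$$
If the last expression is negative for all large $T$, then $x_T\to0$ and the expression tends to zero. Its limit superior is therefore always nonnegative.

Steps 3 and 4 show that the candidate is an equilibrium with cost $\varphi_0$. This cost is finite, and it is negative when $x$ is the only nonzero coordinate of the initial state. ∎
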